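# ε-VAL: A Sharp Sample Complexity Bound for Multi-Objective Optimization with General Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zuluaga, Krause and Püschel (2016) bounded the number of noisy evaluations needed to find an $\epsilon$-accurate Pareto set of $m$ objectives of bounded RKHS norm on a finite design space $E$. Their bound is quadratic in the information gain. Later tools give order $\sigma^2\epsilon^{-2}D\log(m|E|/\delta)$, where $\sigma\ge\epsilon$ is the noise level, $\delta$ the failure probability, and $D$ the effective dimension at the target accuracy. We present an algorithm, $\epsilon$-*Verified Active Learning* ($\epsilon$-VAL), whose cost for every kernel is at most a universal constant times

$$\frac{\sigma^2}{\epsilon^2}\Big(D\log\frac{4m}{\delta}+D\min\Big\{D,\log\frac{|E|}{D}\Big\}+\min\{G,\,D\log D\}\Big),$$

where $G$ is the information gain at the same accuracy. For $m\ge2$ we prove that this is, up to a constant factor, the best possible bound in these parameters. We also determine the worst-case sample complexity for the squared exponential and Matérn kernels, including all logarithmic factors.

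**Keywords:** multi-objective optimization, active learning, Pareto optimality, effective dimension, minimax sample complexity

## 1. Introduction

When designs are judged by several criteria and each evaluation is slow and noisy, one wants to learn the available trade-offs from few evaluations. Zuluaga et al. (2016) formalized this task as the search for an $\epsilon$-accurate Pareto set. Their Theorem 1 states that the algorithm $\epsilon$-PAL succeeds with probability $1-\delta$ within $T$ evaluations once

$$T\ \ge\ \frac{8\,m\gamma_T}{\epsilon^2\log(1+\sigma^{-2})}\Big(2B^2+300\,m\gamma_T\log^3\frac{m|E|T}{\delta}\Big).\tag{1}$$

Here $B$ bounds the RKHS norms of the objectives, and $\gamma_T$ is the maximum information gain of one objective.

Later work on kernel bandits improves the confidence factor in parentheses. Self-normalized bounds reduce it to order $B^2+\gamma_T+\log(m/\delta)$ (Abbasi-Yadkori, 2013; Chowdhury and Gopalan, 2017). For designs fixed in advance, it can be taken of order $B^2+\log(m|E|/\delta)$ (Vakili et al., 2021). Regularized experimental design (Camilleri et al., 2021) also replaces $\gamma_T$ by an effective dimension $D$. For $\epsilon\le\sigma$, estimating each objective with these tools costs

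$$O\big(\sigma^2\epsilon^{-2}D\log(m|E|/\delta)\big).\tag{2}$$

These are the strongest general guarantees that we know of.

In this paper we determine what should replace (2). Split its union-bound cost as $D\log|E|=D\log D+D\log(|E|/D)$. Adaptive sampling reduces the first part to the information gain whenever that is smaller, with no assumption on the kernel or on $E$. What remains cannot be improved in general. The saving over (2) can be a factor of order $\log D$, as it is for Matérn kernels, and no fixed design can achieve that saving.

### 1.1 Main Contributions

- We give an algorithm that attains the bound in the abstract under the hypotheses of Zuluaga et al. (2016) (Theorem 1). In the language of (1), the leading factor $m$ disappears and the confidence factor becomes $B^2+\log(m/\delta)+\min\{\gamma_T,\log_+(|E|/\gamma_T)\}$, up to constants (Corollary 1).
- We show that the term $D\log(m/\delta)$ is necessary for every kernel, and that non-adaptive algorithms also pay $D\log D$ (Theorem 2).
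- We show that the whole bound is optimal as a function of $D,G,|E|,m,\delta$ when $m\ge2$ (Theorem 3).
- We obtain matching upper and lower bounds for the squared exponential and Matérn kernels (Corollary 2).

### 1.2 Organization

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the results, Section 5 discusses their scope, and Section 6 relates them to earlier work. All proofs are in the appendices.

## 2. Background and Problem Statement

Logarithms are natural, $\log_+=\max\{0,\log\}$, and $[n]=\{1,\dots,n\}$. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ are positive and universal unless stated otherwise.

### 2.1 ε-Pareto Optimality

The objectives $f_1,\dots,f_m:E\to\mathbb R$ are to be maximized over a finite set $E$.

**Definition 1 (ε-accurate Pareto set)** *A set $\hat P\subseteq E$ is $\epsilon$-accurate if*

- *(P1) for each $x\in E$, some $\hat x\in\hat P$ has $f_i(\hat x)+\epsilon\ge f_i(x)$ for all $i$;*
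- *(P2) no $\hat x\in\hat P$ and $x\in E$ have $f_i(x)>f_i(\hat x)+\epsilon$ for all $i$.*

This restates Definition 5 of Zuluaga et al. (2016): (P2) places the returned values in their $\epsilon$-Pareto front, and (P1) is their covering condition. For unequal tolerances, our upper bounds hold with $\epsilon=\min_i\epsilon_i$. (Their theorem is printed with the maximum, but its termination argument needs the minimum.)

### 2.2 Reproducing Kernel Hilbert Spaces and Noise

Let $k$ be a nonzero positive semidefinite kernel on $E$. Its RKHS is finite-dimensional, and we use matrix notation there. With $\phi_x=k(x,\cdot)$ we have $f(x)=\phi_x^\top f$. We assume $\|f_i\|_k\le B$ for all $i$.

Evaluating $x_t$ returns $y_{t,i}=f_i(x_t)+\xi_{t,i}$ for every $i$. Given the past and $x_t$, each noise coordinate satisfies $\mathbb E e^{u\xi_{t,i}}\le e^{u^2\sigma^2/2}$ for all real $u$, where $\sigma>0$. The coordinates may be dependent. This covers Gaussian noise as well as the martingale noise bounded by $\sigma$ that is assumed for (1).

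### 2.3 Effective Dimension and Information Gain

As in Srinivas et al. (2010), $\gamma_T$ is the maximum of $\frac12\log\det(I+\sigma^{-2}K)$ over kernel matrices $K$ of $T$ points of $E$, with repetitions allowed.

For a probability distribution $\lambda$ on $E$, let $\Sigma_\lambda=\sum_x\lambda(x)\phi_x\phi_x^\top$. For $\rho>0$ put $\mathrm{df}(\Sigma,\rho)=\operatorname{tr}\big(\Sigma(\Sigma+\rho I)^{-1}\big)$ and

$$\mathcal D(\rho)=\max_\lambda\mathrm{df}(\Sigma_\lambda,\rho),\qquad \mathcal G(\rho)=\max_\lambda\log\det(I+\Sigma_\lambda/\rho).$$

The quantity $\mathrm{df}(\Sigma,\rho)$ increases with $\Sigma$ in the semidefinite order $\preceq$ and decreases with $\rho$, while $\rho\,\mathrm{df}(\Sigma,\rho)$ increases with $\rho$. Diagonalizing $\Sigma$ gives

$$\mathrm{df}(\Sigma,\rho)\le\log\det(I+\Sigma/\rho)=\int_\rho^\infty\mathrm{df}(\Sigma,r)\,\frac{dr}r.\tag{3}$$

**Definition 2 (Complexity at accuracy η)** *For $\eta>0$, let $\rho(\eta)$ be the unique solution of $\rho\max\{1,\mathcal D(\rho)\}=\eta^2$. Set*

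$$D_\eta=\max\{1,\mathcal D(\rho(\eta))\},\qquad G_\eta=\mathcal G(\rho(\eta)).$$

The solution exists because the left side increases continuously and strictly from $0$ to $\infty$. We have $1\le D_\eta\le|E|$. Informally, $D_\eta$ counts the directions needed to describe a function of norm one to accuracy $\eta$.

### 2.4 Problem Statement

An algorithm knows $E,k,B,\sigma,\epsilon$ and $\delta\in(0,1)$. It may be adaptive and randomized, and it returns a nonempty set $\hat P$. Let $T^*$ be the least $T$ for which some algorithm makes at most $T$ evaluations and returns an $\epsilon$-accurate set with probability at least $1-\delta$, for all admissible objectives and noise. We want to bound $T^*$ from both sides.

## 3. ε-VAL Algorithm

### 3.1 Overview

Call $s=(x,i)$ an *entry*, and write $f(s)=f_i(x)$. The algorithm fits models of increasing smoothness. The roughest has small bias, but its noise is too large for a union bound over all entries. The smoothest allows that union bound, but may be biased at a few entries. Entries on which the models disagree are checked by direct evaluation.

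The parameters are

$$a=\frac\epsilon{12},\qquad \eta=\frac{\epsilon}{24B},\qquad D=D_\eta,\qquad G=G_\eta,\qquad\rho_0=\rho(\eta),$$

$$L=\max\Big\{\log\frac{4m}\delta+\min\Big\{D,\log\frac{|E|}D\Big\},\ \frac{a^2}{\sigma^2}\Big\}.$$

Put $L_j=2^jL$ for $j\ge0$ and $\rho_j=\rho_0e^{L_j}$ for $j\ge1$. If $\log(|E|/D)>D$, set $J=0$. Otherwise let $J$ be the least integer $j\ge0$ with $4L_j\ge\log D$.

### 3.2 Modeling

For $j=0,\dots,J$:

1. Let $\lambda_j^*$ maximize $\log\det(\Sigma_\lambda+\rho_jI)$. Let $\lambda_j$ be the average of $\lambda_j^*$ and the uniform distribution on $E$.
2. Put $n_j=\lceil96\sigma^2\mathcal D(\rho_j)L_j/a^2\rceil$, which is at least $8\mathcal D(\rho_j)$. Use the greedy procedure of Lemma 2 to select $x_1,\dots,x_{n_j}$ with
$$V_j:=\sum_t\phi_{x_t}\phi_{x_t}^\top+\frac{n_j\rho_j}2I\ \succeq\ \frac{n_j}4(\Sigma_{\lambda_j}+\rho_jI).\tag{4}$$
3. Evaluate these points and set $\mu_j(x,i)=\phi_x^\top V_j^{-1}\sum_t\phi_{x_t}y_{t,i}$.

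Each $\mu_j$ is a Gaussian process posterior mean with nominal noise variance $n_j\rho_j/2$. The points used in this stage do not depend on any observation.

### 3.3 Verification

Start from $\hat f=\mu_J$. Process in turn each entry $s=(x,i)$ for which some $j<J$ has $|\mu_j(s)-\mu_J(s)|>4a$. Let $\ell(s)$ be the largest such $j$. For $j=\ell(s),\dots,J$:

1. Take a fresh *batch* of $r_j=\lceil12\sigma^2L_j/a^2\rceil$ evaluations at $x$. Let $\bar y_j(s)$ be the mean of their $i$-th coordinates.
2. If $|\bar y_j(s)-\mu_J(s)|\le3a$, keep $\hat f(s)$ and go to the next entry.
3. Otherwise, if $j=J$, set $\hat f(s)=\bar y_J(s)$.

### 3.4 Stopping Criteria

Verification ends when all entries have been processed, or when another batch would take its total cost above $53D\sigma^2/a^2$. The output $\hat P$ consists of all designs whose estimated vectors are maximal in $\hat f(E)$.

## 4. Correctness and Sample Complexity

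For $N\ge D$, define

$$F(D,G,N)=D\log\frac{4m}\delta+D\min\Big\{D,\log\frac ND\Big\}+\min\{G,\,D\log D\}.$$

**Theorem 1** *For every kernel and finite design space, $\epsilon$-VAL makes at most*

$$C\Big(D+\frac{\sigma^2}{\epsilon^2}F(D,G,|E|)\Big)$$

*evaluations, where $D=D_\eta$, $G=G_\eta$ and $\eta=\epsilon/(24B)$. With probability at least $1-\delta$, every entry satisfies $|\hat f(s)-f(s)|\le\epsilon/2$ and $\hat P$ is an $\epsilon$-accurate Pareto set.*

Since $F(D,G,|E|)\le D\log(4m|E|/\delta)$, the bound is never worse in order than (2). It can also be put in the form of (1).

**Corollary 1** *Let $\bar\gamma_T=\max\{1,\gamma_T\}$. Then $\epsilon$-VAL makes at most $T$ evaluations whenever*

$$T\ge C\bar\gamma_T\Big(1+\frac{\sigma^2\beta_T}{\epsilon^2}\Big),\qquad\beta_T=B^2+\log\frac{4m}\delta+\min\Big\{\bar\gamma_T,\log_+\frac{|E|}{\bar\gamma_T}\Big\}.$$

### 4.1 Proof Outline

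Lemmas 1 and 2 construct the designs. Lemma 3 contains the main observation: because $\lambda_j$ has a uniform component, model $j\ge1$ has large bias at no more than $(m|E|/D)e^{L_j}$ entries. These entries are unknown, but they do not depend on the noise. A union bound over them therefore costs only $O(L_{j-1})$, which model $j-1$ can afford.

Lemma 4 uses this to show that every large error of $\mu_J$ is detected and corrected. Lemma 5 shows that verification stays within its budget. Lemma 6 bounds the total cost of the additional models by the integral (3), which is where the information gain enters.

### 4.2 Lower Bounds

The first term of $F$ is needed for each individual kernel, up to a constant factor in the accuracy at which $D$ is measured.

**Theorem 2** *Let $m\ge1$ and $\delta\le1/8$. For any kernel with $D'=D_{200\epsilon/B}\ge64$,*

$$T^*\ge c\,\frac{\sigma^2}{\epsilon^2}D'\log\frac m\delta.$$

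*An algorithm that chooses its evaluation points before seeing any data needs at least $c\sigma^2\epsilon^{-2}D'\log(mD'/\delta)$ evaluations.*

In the worst case over kernels, all three terms are needed.

**Theorem 3** *Let $m\ge2$, $\delta\le1/8$ and $\epsilon\le\sigma$. Let $\bar D\ge C$, $\bar G\ge\bar D$, and let $N\ge\bar D$ be an integer. Consider all $(E,k,B)$ with $k(x,x)\le1$, $|E|\le N$, $D_\eta\le\bar D$ and $G_\eta\le\bar G$, where $\eta=\epsilon/(24B)$. Over this class,*

$$\sup T^*\asymp\frac{\sigma^2}{\epsilon^2}F(\bar D,\bar G,N).$$

### 4.3 Explicit Bounds for the Squared Exponential and Matérn Kernels

For these kernels we run $\epsilon$-VAL on a small subset of $E$ and extend its estimates linearly. This removes the dependence on $|E|$.

**Corollary 2** *Let $\epsilon\le\sigma$ and $\delta\le1/8$, and let $R=B/\epsilon$ be sufficiently large. The suprema below range over finite $E\subset[0,1]^d$. The constants and the threshold on $R$ depend only on $d$ and the kernel.*

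*(i) For $k(x,x')=\exp(-\|x-x'\|^2/(2l^2))$ and $m\ge2$,*

$$\sup_ET^*\asymp\frac{\sigma^2}{\epsilon^2}\Big(\frac{\log R}{\log\log R}\Big)^d\Big(\log\frac m\delta+\log\log R\Big).$$

*(ii) For the Matérn kernel of any smoothness $\nu>0$ and $m\ge1$,*

$$\sup_ET^*\asymp\frac{\sigma^2}{\epsilon^2}R^{d/\nu}\log\frac m\delta.$$

For comparison, Corollary 1 of Zuluaga et al. (2016) requires $T$ of order $m^2\epsilon^{-2}\log^{2d+2}(T)\log^3(m|E|T/\delta)$ in case (i).

## 5. Discussion

### 5.1 Scope of the Upper Bound

Theorem 1 concerns a new algorithm. We do not claim that $\epsilon$-PAL stays correct when run with the $\beta_T$ of Corollary 1. Like (1), the bound is a worst-case bound over the RKHS ball and requires $k$, $B$ and $\sigma$ to be known. The constants are not optimized, and we report no experiments.

### 5.2 Scope of the Lower Bounds

Theorem 3 determines the best guarantee in terms of $D$, $G$ and $|E|$. It does not give $T^*$ for each individual kernel, where the last two terms of $F$ may be loose.

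All lower bounds use Gaussian noise. The first part of Theorem 2 uses independent coordinates. The other constructions use the same noise variable in all coordinates. With independent coordinates, their divergences grow by a factor $m$, so the rates are unchanged for fixed $m$.

## 6. Related Work

### 6.1 Multi-Objective Active Learning

PAL (Zuluaga et al., 2013) preceded $\epsilon$-PAL. Nika et al. (2020) and Korkmaz et al. (2024) extend the approach to continuous spaces and to ordering cones, with bounds based on the information gain. Auer et al. (2016) and Kone et al. (2023, 2025) prove gap-dependent bounds for unstructured and linear bandits. Those bounds can be smaller on favorable instances, and they contain the logarithm of the number of arms.

### 6.2 Kernel Bandits and Experimental Design

The closest upper bound is that of Camilleri et al. (2021), whose regularized designs we use at each level. Janz et al. (2026) obtain sharp rates for the effective dimension and information gain. They use (3) and the trace estimate that we repeat in Lemma 10.

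Ma and Scarlett (2026) prove a single-objective regret lower bound for general kernels. The functions $g_z$ in the proof of Theorem 2 are those of their construction. We add the reference function that makes them hard for Pareto sets, and the dependence on $m$ and $\delta$. Maiti et al. (2026) compare fixed and adaptive designs for finding one near-optimal arm in a linear bandit.

### 6.3 Adaptive Estimation and Sequential Testing

Comparing estimators of different smoothness is the idea of Lepski (1990). Retesting a shrinking set of candidates to avoid a union bound underlies median elimination (Even-Dar et al., 2006), distilled sensing (Haupt et al., 2011) and sequential thresholding (Malloy and Nowak, 2014). Bull (2013) studies adaptive sampling with wavelet estimators. These methods work with given coordinates or with local structure. Here the required sparsity is derived for an arbitrary kernel.

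Lemma 2 adapts the lower barrier method of Batson et al. (2012). The averaging in Lemma 8 is in the style of Castro (2014). A factor analogous to $\log(|E|/D)$ is known for bandits with expert advice (Kale, 2014).

## 7. Conclusions

For any kernel, an $\epsilon$-accurate Pareto set can be found at a cost in which the information gain appears once, with no confidence factor multiplying it. The union bound is paid only on the number of designs per effective dimension. With two or more objectives, the resulting bound is optimal in its parameters up to a universal constant.

## Appendix A. Proof of the Upper Bound

Theorem 1 follows from Lemmas 1 to 6. Corollary 1 also uses Lemma 7. The first lemma is a regularized form of the theorem of Kiefer and Wolfowitz (1960).

**Lemma 1** *Let $\lambda$ maximize $\log\det(\Sigma_\lambda+\rho I)$, and put $d_*=\mathrm{df}(\Sigma_\lambda,\rho)$. Then $\phi_x^\top(\Sigma_\lambda+\rho I)^{-1}\phi_x\le d_*$ for all $x$, with equality on the support of $\lambda$. Moreover, $d_*\le\mathcal D(\rho)\le2d_*$.*

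**Proof** The quadratic form is the partial derivative of the objective with respect to $\lambda(x)$. At an optimum it takes its largest value at every support point, and its $\lambda$-average is $d_*$. The inequality $d_*\le\mathcal D(\rho)$ holds by definition. For any $\lambda'$,

$$\mathrm{df}(\Sigma_{\lambda'},\rho)\le\mathrm{df}(\Sigma_{\lambda'}+\Sigma_\lambda,\rho)\le\operatorname{tr}\big((\Sigma_{\lambda'}+\Sigma_\lambda)(\Sigma_\lambda+\rho I)^{-1}\big)\le2d_*.\qquad\blacksquare$$

**Lemma 2** *Let $\Sigma=\Sigma_\lambda$, and let $n\ge8\,\mathrm{df}(\Sigma,\rho)$ be a positive integer. There are $x_1,\dots,x_n\in E$ with $\sum_t\phi_{x_t}\phi_{x_t}^\top+\frac{n\rho}2I\succeq\frac n4(\Sigma+\rho I)$.*

**Proof** Put $\Phi(A)=\operatorname{tr}(\Sigma A^{-1})$ and $A_0=\frac n4(\Sigma+\rho I)$, so that $\Phi(A_0)\le1/2$.

Suppose $A\succ0$ and $\Phi(A)\le1/2$. Then $\Sigma\preceq A/2$, so $U=A-\Sigma/2\succeq3A/4$ and $\Phi(U)\le2/3$. Write $Q=\operatorname{tr}(\Sigma U^{-1}\Sigma U^{-1})$. Since $A^{-1}\preceq U^{-1}$,

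$$\Phi(U)-\Phi(A)=\tfrac12\operatorname{tr}(\Sigma U^{-1}\Sigma A^{-1})\le Q/2.$$

The Sherman–Morrison formula gives

$$\Phi(U)-\Phi(U+\phi_x\phi_x^\top)=\frac{\phi_x^\top U^{-1}\Sigma U^{-1}\phi_x}{1+\phi_x^\top U^{-1}\phi_x}.$$

Under $\lambda$, the numerator has mean $Q$ and the denominator has mean at most $2$. Hence the $x$ that maximizes the ratio makes it at least $Q/2$. Replacing $A$ by $U+\phi_x\phi_x^\top$ then preserves $A\succ0$ and $\Phi(A)\le1/2$.

After $n$ steps, $A_0-\frac n2\Sigma+\sum_t\phi_{x_t}\phi_{x_t}^\top\succ0$, which rearranges to the claim. ∎

Write $\mu_j=f-b_j+\zeta_j$, where

$$b_j(x,i)=\tfrac{n_j\rho_j}2\,\phi_x^\top V_j^{-1}f_i,\qquad\zeta_j(x,i)=\sum_t\phi_x^\top V_j^{-1}\phi_{x_t}\,\xi_{t,i}.$$

The sets $S_j=\{s:|b_j(s)|>a\}$ are deterministic. Call a batch *inaccurate* if $|\bar y_j(s)-f(s)|>a$.

**Lemma 3** *We have $S_0=\emptyset$, and $|S_j|\le(m|E|/D)e^{L_j}$ for $1\le j\le J$. For each $s$ and $j\le J$, each of the following events has probability at most $2e^{-6L_j}$: that $|\zeta_j(s)|>a$, and that batch $j$ is taken for $s$ and is inaccurate.*

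**Proof** Let $\Sigma_{\rm u}$ correspond to the uniform distribution. By (4), $V_j\succeq\frac{n_j}8(\Sigma_{\lambda_j^*}+\rho_jI)$ and $V_j\succeq\frac{n_j}8\Sigma_{\rm u}$. Lemma 1 gives

$$\phi_x^\top V_j^{-1}\phi_x\le\frac{8\mathcal D(\rho_j)}{n_j}\le\frac{a^2}{12\sigma^2L_j}.\tag{5}$$

Let $\tau=n_j\rho_j/2$ and $w=\tau V_j^{-1}f_i$, so that $b_j(x,i)=\phi_x^\top w$. Since $V_j\succeq\tau I$, we have $w^\top V_jw\le\tau B^2$. For $j=0$, Cauchy–Schwarz and (5) give

$$b_0(x,i)^2\le4B^2\rho_0\mathcal D(\rho_0)\le4B^2\eta^2=a^2.$$

For $j\ge1$, using $\rho_0D=\eta^2$,

$$\frac1{|E|}\sum_xb_j(x,i)^2=w^\top\Sigma_{\rm u}w\le\frac{8\tau B^2}{n_j}=4B^2\rho_j=\frac{a^2e^{L_j}}D.$$

Counting the terms above $a^2$ and summing over $i$ bounds $|S_j|$.

The coefficients of the noise in $\zeta_j(x,i)$ are deterministic, and their squares sum to at most $\phi_x^\top V_j^{-1}\phi_x$. The sub-Gaussian martingale tail bound and (5) give the first probability estimate. Conditionally on the history at its start, a batch is inaccurate with probability at most $2e^{-r_ja^2/(2\sigma^2)}\le2e^{-6L_j}$. ∎

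In Lemmas 4 and 5 we assume $\log(|E|/D)\le D$, so that

$$m|E|/D\le\tfrac\delta4e^L,\qquad L\ge\log4.\tag{6}$$

We also let verification run without its budget, continuing the noise by zeros if necessary. Lemma 5 shows that, with high probability, this changes nothing.

Put $W_j=S_1\cup\dots\cup S_{j+1}$ for $j<J$, and let $W_J$ contain all entries. Let $\mathcal E$ be the event that, for all $j\le J$ and $s\in W_j$, we have $|\zeta_j(s)|\le a$ and batch $j$ for $s$ is accurate if taken.

**Lemma 4** *We have $\Pr(\mathcal E)\ge1-\delta/3$. On $\mathcal E$, every entry satisfies $|\hat f(s)-f(s)|\le6a$.*

**Proof** Lemma 3 and (6) give $|S_{j+1}|\le\frac\delta4e^{L+2L_j}\le\frac\delta4e^{3L_j}$. Successive values of $e^{3L_j}$ grow by a factor of at least $64$, so

$$|W_j|\le\tfrac\delta2e^{3L_j}\qquad(j<J).\tag{7}$$

Also $|W_J|\le\frac\delta4De^L\le\frac\delta4e^{5L_J}$ by the choice of $J$. Thus $|W_j|\le\frac\delta4e^{5L_j}$ for every $j\le J$, and

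$$\Pr(\mathcal E^c)\le\sum_j4e^{-6L_j}|W_j|\le\delta\sum_je^{-L_j}\le\delta/3.$$

Now work on $\mathcal E$. The final value $\hat f(s)$ is $\mu_J(s)$ or $\bar y_J(s)$, and the latter has error at most $a$. It remains to treat entries with $|\mu_J(s)-f(s)|>6a$.

Such an entry lies in $S_J$, because $|\zeta_J(s)|\le a$. In particular $J\ge1$. Let $j\ge0$ be least with $s\in S_{j+1}$. Then $s\notin S_j$ and $s\in W_j$, so $|\mu_j(s)-f(s)|\le2a$. Hence $|\mu_j(s)-\mu_J(s)|>4a$, and $s$ is processed with $\ell(s)\ge j$.

The sets $W_j$ are nested, so all batches taken for $s$ are accurate. Each batch mean therefore differs from $\mu_J(s)$ by more than $5a$. Verification reaches level $J$ and sets $\hat f(s)=\bar y_J(s)$. ∎

**Lemma 5** *With probability at least $1-\delta$, the event $\mathcal E$ holds and verification uses at most $53D\sigma^2/a^2$ evaluations.*

**Proof** If $J=0$, there is no verification. Let $J\ge1$. Since $\sigma^2L/a^2\ge1$, we have $r_j\le13\sigma^2L_j/a^2$. By (7) and the minimality of $J$, the entries of $W_{J-1}$ cost at most

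$$e^{3L_{J-1}}\sum_{j\le J}r_j\le52\frac{\sigma^2}{a^2}L_{J-1}e^{3L_{J-1}}\le52\frac{\sigma^2}{a^2}e^{4L_{J-1}}\le52\frac{D\sigma^2}{a^2}.$$

Consider $s\notin W_{J-1}$. All its biases are at most $a$, so on $\mathcal E$ we have $|\mu_J(s)-f(s)|\le2a$. Its first batch can be at level $j$ only if $|\zeta_j(s)|>a$. It can move from batch $j$ to batch $j+1$ only if batch $j$ is inaccurate. On $\mathcal E$, these entries therefore cost at most

$$Y=\sum_s\sum_{j<J}\Big(r_j\mathbf 1\{|\zeta_j(s)|>a\}+r_{j+1}\mathbf 1\{\text{batch $j$ for $s$ is taken and inaccurate}\}\Big).$$

By Lemma 3 and (6),

$$\mathbb EY\le78\,m|E|\frac{\sigma^2}{a^2}\sum_jL_je^{-6L_j}\le\frac\delta4\cdot\frac{D\sigma^2}{a^2}\cdot78\sum_je^{-4L_j}\le\frac\delta4\cdot\frac{D\sigma^2}{a^2},$$

because $\sum_je^{-4L_j}\le1/255$. Markov's inequality gives $\Pr(Y>D\sigma^2/a^2)\le\delta/4$. Together with Lemma 4, this proves the claim. ∎

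**Lemma 6** *We have $\sum_{j=1}^J\mathcal D(\rho_j)L_j\le\min\{4G,\,D\log D\}$.*

**Proof** Assume $J\ge1$. The sum is at most $2DL_J=4DL_{J-1}\le D\log D$.

For the other bound, let $\pi_j$ be a distribution attaining $\mathcal D(\rho_j)$, and choose a distribution $\pi\ge\sum_{j=1}^J2^{-j}\pi_j$. For $r\le2^{-j}\rho_j$,

$$\mathrm{df}(\Sigma_\pi,r)\ge\mathrm{df}(2^{-j}\Sigma_{\pi_j},2^{-j}\rho_j)=\mathcal D(\rho_j).$$

The intervals $[\rho_{j-1},2^{-j}\rho_j]$ are disjoint and lie in $[\rho_0,\infty)$. Under $dr/r$, the $j$-th has measure at least $L_j/2-j\log2\ge L_j/4$, since $L\ge\log4$ and $j\le2^{j-1}$. Now (3) gives $G\ge\frac14\sum_{j=1}^J\mathcal D(\rho_j)L_j$. ∎

**Proof of Theorem 1** The definition of $J$ implies $J+1\le D$. By Lemma 6, the number of evaluations is at most

$$D+\frac{\sigma^2}{a^2}\big(96DL+96\min\{4G,D\log D\}+53D\big),$$

which has the stated order. If $\log(|E|/D)\le D$, Lemmas 4 and 5 show that all errors are at most $6a=\epsilon/2$ with probability at least $1-\delta$.

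Otherwise $J=0$ and $L\ge D+\log(4m/\delta)$, and we use the Gaussian linearization of Hsu et al. (2012). Fix $i$ and put

$$X=V_0^{-1/2}\sum_t\phi_{x_t}\xi_{t,i},\qquad M=V_0^{-1/2}\Big(\sum_t\phi_{x_t}\phi_{x_t}^\top\Big)V_0^{-1/2}.$$

Then $0\preceq M\preceq I$ and $\operatorname{tr}M\le\mathcal D(\rho_0/2)\le2D$. For an independent standard Gaussian vector $g$,

$$\mathbb Ee^{\|X\|^2/(4\sigma^2)}=\mathbb Ee^{g^\top X/(\sqrt2\sigma)}\le\mathbb Ee^{g^\top Mg/4}=\det(I-M/2)^{-1/2}\le e^D.$$

By (5), $\max_x|\zeta_0(x,i)|>a$ implies $\|X\|^2>12\sigma^2L$. This has probability at most $e^{D-3L}\le\delta/m$. Since $S_0=\emptyset$, all errors are at most $2a$ with probability at least $1-\delta$.

Finally, suppose all errors are at most $\epsilon/2$. Each $x$ is weakly dominated under $\hat f$ by a member of $\hat P$, which gives (P1). A violation of (P2) would give $\hat f_i(x)>\hat f_i(\hat x)$ for all $i$, contradicting $\hat x\in\hat P$. ∎

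**Lemma 7** *If $T\ge2\gamma_T$, then $\mathcal D(\sigma^2/T)\le\mathcal G(\sigma^2/T)\le6\gamma_T$.*

**Proof** Let $A_0=\sigma^2I$ and $A_t=A_{t-1}+\phi_{x_t}\phi_{x_t}^\top$, where $x_t$ maximizes $v_{t-1}(x)=\phi_x^\top A_{t-1}^{-1}\phi_x$. For every $x$,

$$T\log(1+v_T(x))\le\sum_{t=1}^T\log(1+v_{t-1}(x_t))=\log\det(A_T/\sigma^2)\le2\gamma_T.$$

Hence $v_T(x)\le e^{2\gamma_T/T}-1\le4\gamma_T/T$. For any $\lambda$,

$$\log\det\Big(I+\frac{T\Sigma_\lambda}{\sigma^2}\Big)\le\log\det\frac{A_T+T\Sigma_\lambda}{\sigma^2}\le2\gamma_T+T\operatorname{tr}(A_T^{-1}\Sigma_\lambda)\le6\gamma_T.$$

The first inequality of the lemma follows from (3). ∎

**Proof of Corollary 1** For $C$ large, Lemma 7 applies and $6\bar\gamma_T\sigma^2/T\le\eta^2$. Thus $\rho(\eta)\ge\sigma^2/T$, so $D,G\le6\bar\gamma_T$. Since $D\log(\bar\gamma_T/D)\le\bar\gamma_T$, we also have $D\log(|E|/D)\le6\bar\gamma_T\log_+(|E|/\bar\gamma_T)+\bar\gamma_T$. Therefore $F(D,G,|E|)\lesssim\bar\gamma_T\beta_T$, and Theorem 1 gives the claim. ∎

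## Appendix B. Proofs of the Lower Bounds

Throughout, $\delta\le1/8$, and we may assume that the algorithm makes exactly $T$ evaluations. *Common noise* means that a single $N(0,\sigma^2)$ variable is added to all coordinates of an evaluation.

We use three standard facts. First, if two models differ by a function $g$ in the mean of one Gaussian observation per round, their divergence is $\mathrm{KL}(P\|Q)=\mathbb E_P\sum_tg(x_t)^2/(2\sigma^2)$. Second, every event $\mathcal A$ satisfies

$$\mathrm{KL}(P\|Q)\ge P(\mathcal A)\log\frac1{Q(\mathcal A)}-\log2.\tag{8}$$

Third, $P(\mathcal A^c)+Q(\mathcal A)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (the Bretagnolle–Huber inequality).

**Proof of Theorem 2** Let $\eta'=200\epsilon/B$ and $\rho=\rho(\eta')$. Take $\lambda$ and $d_*\ge D'/2$ from Lemma 1. Define

$$\psi_x=d_*^{-1/2}(\Sigma_\lambda+\rho I)^{-1/2}\phi_x,\qquad g_z(x)=\psi_z^\top\psi_x.$$

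Then $\|\psi_x\|\le1$, with equality on the support of $\lambda$, and $\mathbb E_{z\sim\lambda}\psi_z\psi_z^\top\preceq I/d_*$. Also $g_z=(\Sigma_\lambda+\rho I)^{-1}\phi_z/d_*$. Consequently

$$\|g_z\|_k^2\le\frac1{\rho d_*}\le\frac2{\eta'^2},\qquad\mathbb E_{z\sim\lambda}\,g_z(x)^2\le\frac2{D'}\quad\text{for all }x.\tag{9}$$

*The instances.* Fix $z_0$ in the support of $\lambda$. Let $\lambda'$ be $\lambda$ conditioned on $|g_z(z_0)|\le1/4$. By (9) this condition has probability at least $1/2$, so $\mathbb E_{z\sim\lambda'}g_z(x)^2\le4/D'$.

Put $H=32\epsilon$ and use independent $N(0,\sigma^2)$ noise coordinates. Under $P_0$, all objectives equal $Hg_{z_0}$. By averaging over $\lambda'$, fix $z$ in its support such that $h_t=3Hg_z(x_t)/\sigma$ satisfies

$$\mathbb E_0\sum_th_t^2\le v:=\frac{36H^2T}{\sigma^2D'}.$$

Under $P_i$, add $3Hg_z$ to objective $i$ only. All norms are at most $4\sqrt2H/\eta'\le B$.

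Let $U=\{x:g_{z_0}(x)\ge31/32\}$ and $\mathcal A=\{\hat P\subseteq U\}$. By (P2), $P_0(\mathcal A)\ge1-\delta$. For $x\in U$ we have $\|\psi_x-\psi_{z_0}\|\le1/4$, and hence $g_z(x)\le1/2$. Under $P_i$, objective $i$ is therefore at most $5H/2$ on $U$, while it is at least $11H/4$ at $z$. By (P1), $P_i(\mathcal A)\le\delta$.

*Dependence on $\delta$.* Since $\mathrm{KL}(P_0\|P_1)\le v/2$, the Bretagnolle–Huber inequality gives $v\ge2\log(1/(4\delta))\ge\log4$.

*Dependence on $m$.* Let $\tilde h_t=h_t\mathbf 1\{\sum_{u\le t}h_u^2\le4v\}$, which is determined before observation $t$. Under $P_0$ define

$$Z_i=\exp\sum_t\big(\tilde h_t\xi_{t,i}/\sigma-\tilde h_t^2/2\big).$$

Successive conditioning gives $\mathbb E_0Z_i=1$ and $\mathbb E_0Z_iZ_{i'}=1$ for $i\ne i'$. Since $\sum_t\tilde h_t^2\le4v$, it also gives $\mathbb E_0Z_i^2\le e^{4v}$. So $\bar Z=m^{-1}\sum_iZ_i$ has variance at most $e^{4v}/m$.

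On $\mathcal A'=\mathcal A\cap\{\sum_th_t^2\le4v\}$, the variable $Z_i$ equals $dP_i/dP_0$. Markov's inequality gives $P_0(\mathcal A')\ge5/8$. Thus

$$\tfrac18\ge\frac1m\sum_iP_i(\mathcal A')=\mathbb E_0[\bar Z\mathbf 1_{\mathcal A'}]\ge\tfrac58-\sqrt{e^{4v}/m},$$

so $4v\ge\log(m/4)$. Together, the two bounds give $v\gtrsim\log(m/\delta)$, which is the first claim.

*Fixed designs.* Under $P$, draw $z\sim\lambda$, let all objectives equal $2\epsilon g_z$, and use common noise. Under $Q$, draw $z$ in the same way but let the objectives be zero. Let $\hat x$ be the first element of $\hat P$ in a fixed order.

The event $g_z(\hat x)\ge1/2$ has probability at least $7/8$ under $P$, by (P2), and at most $8/D'$ under $Q$, by (9). The evaluation points are independent of $z$, so (8) and (9) give

$$\frac{4\epsilon^2T}{\sigma^2D'}\ge\mathrm{KL}(P\|Q)\ge\tfrac78\log\frac{D'}8-\log2\gtrsim\log D'.$$

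Combining this with the first claim finishes the proof. ∎

The next construction uses two objectives to pose many search problems at once. Let $E=[\kappa]\times\{0,\dots,q\}$ with $\kappa\ge2$ and $q\ge1$, and put $h(j,b)=10\epsilon j$. For $\omega\in\{0,\dots,q\}^\kappa$, define $u_\omega(j,0)=2\epsilon$, and $u_\omega(j,b)=4\epsilon\mathbf 1\{b=\omega_j\}$ for $b\ge1$.

**Lemma 8** *If $m\ge2$ and all functions $u_\omega\pm h$ have norm at most $B$, then $T^*\gtrsim\sigma^2\epsilon^{-2}\kappa q\log\kappa$.*

**Proof** Take $f_1=u_\omega+h$ and $f_i=u_\omega-h$ for $i\ge2$, with common noise. Let $\hat S$ be the set of $j$ for which $\hat P$ contains some $(j,b)$ with $b\ge1$.

If $\hat P$ is accurate, then $\hat S=\operatorname{supp}\omega$. Indeed, if $\omega_j=0$, then (P2) excludes every such $(j,b)$ by comparison with $(j,0)$. If $\omega_j\ne0$, a point $\hat x$ that covers $x=(j,\omega_j)$ in (P1) satisfies $|h(\hat x)-h(x)|\le u_\omega(\hat x)-3\epsilon$. This forces $\hat x=x$.

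Draw $\omega$ uniformly among vectors with support size $\lfloor\kappa/2\rfloor$. Draw $j$ uniformly outside its support and $b$ uniformly in $[q]$. Obtain $\omega'$ from $\omega$ by setting coordinate $j$ to $b$. Let $P$ and $Q$ be the joint laws of $(\omega,j,b)$ and the run, with data generated from $\omega$ and $\omega'$ respectively.

Under $P$, given $\omega$ and the run, $(j,b)$ is uniform on at least $\kappa q/2$ points. Hence $\mathrm{KL}(P\|Q)\le16\epsilon^2T/(\sigma^2\kappa q)$.

The event $\hat S=\operatorname{supp}\omega$ has $P$-probability at least $7/8$. Under $Q$, given $\omega'$ and the run, $j$ is uniform on $\operatorname{supp}\omega'$. The event then requires an error, and it holds for at most one value of $j$. Its $Q$-probability is thus at most $2\delta/\kappa\le1/(4\kappa)$. By (8), $\mathrm{KL}(P\|Q)\ge\frac78\log\kappa$. ∎

**Lemma 9** *Let $p$ be a prime, and let $M$ and $r\ge1$ be integers with $2^{16}p\le M\le p^2$. There is a kernel on $M^r$ points, with unit diagonal and rank at most $2pr$, such that $T^*\gtrsim\sigma^2\epsilon^{-2}r^2p\log(M/p)$ for $B=8\epsilon$.*

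**Proof** Consider the $p^2$ unit vectors $p^{-1/2}(e^{2\pi\mathrm i(\alpha t^2+\beta t)/p})_{t\in\mathbb Z_p}$, with $\alpha,\beta\in\mathbb Z_p$, as vectors in $\mathbb R^{2p}$. By the quadratic Gauss sum, distinct ones have inner product at most $p^{-1/2}$ in absolute value (Wootters and Fields, 1989). Choose $M$ of them, $v_1,\dots,v_M$. On $E=[M]^r$ let

$$k(x,z)=\frac1r\sum_{j=1}^r\langle v_{x_j},v_{z_j}\rangle.$$

Draw $z$ uniformly, let all objectives equal $8\epsilon\,k(\cdot,z)$, and use common noise. If $\hat P$ is accurate, its first element $\hat x$ has $k(\hat x,z)\ge7/8$. As $p^{-1/2}\le1/2$, it agrees with $z$ in at least three quarters of the coordinates. By averaging, we can fix $j$ and the coordinates of $z$ other than $j$ so that $\mathcal A=\{\hat x_j=z_j\}$ has probability at least $1/2$. Call the resulting law $P$.

Put $\theta=8\epsilon/r$ and $w=T\theta^2/\sigma^2$. Under $P$, coordinate $j$ contributes $\theta\langle v_{x_j},v_{z_j}\rangle$ to the mean at $x$. Define $Q$ by replacing this contribution with $\theta\mathbf 1\{x_j=z_j\}$, and $Q_0$ by replacing it with zero. The algorithm need not be correct under these two auxiliary laws.

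The means under $P$ and $Q$ differ by at most $\theta p^{-1/2}$ everywhere. Under $Q_0$, the run is independent of $z_j$. Therefore

$$\mathrm{KL}(P\|Q)\le\frac w{2p},\qquad\mathrm{KL}(Q_0\|Q)=\frac w{2M},\qquad Q_0(\mathcal A)=\frac1M.$$

If $w>\sqrt{pM}$, then $w\ge p\log(M/p)$. Otherwise Pinsker's inequality gives $Q(\mathcal A)\le1/M+\sqrt{w/(4M)}\le(p/M)^{1/4}$, and (8) yields

$$\frac w{2p}\ge\frac18\log\frac Mp-\log2\ge\frac1{16}\log\frac Mp.$$

In both cases $w\gtrsim p\log(M/p)$. ∎

We record two estimates. Suppose $k(x,x)\le1$ and $k$ has rank at most $n$. Then $D_\eta\le n$, so $\rho(\eta)\ge\eta^2/n$. Since $\operatorname{tr}\Sigma_\lambda\le1$, concavity of the logarithm gives

$$G_\eta\le n\log(1+\eta^{-2}).\tag{10}$$

Next, let $\Lambda$ be the least eigenvalue of the kernel matrix of $E$. If $\Lambda>0$, the uniform distribution gives $\mathcal D(\Lambda/|E|)\ge|E|/2$. If $\Lambda\ge2\eta^2$, it follows that $\rho(\eta)\le\Lambda/|E|$. Hence

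$$\Lambda\ge2\eta^2\quad\Longrightarrow\quad D_\eta\ge|E|/2.\tag{11}$$

**Proof of Theorem 3** The upper bound follows from Theorem 1, because $D\log(N/D)\le\bar D\log(N/\bar D)+\bar D$ for $D\le\bar D$.

For the lower bound, we may reduce $\bar G$ and $N$ so that $\bar G\le\bar D\log\bar D$ and $N\le e^{\bar D}$. This changes $F$ by at most a constant factor. It suffices to give one member of the class for each term of $F$. Let $n=\lfloor c_1\bar D\rfloor$, where $c_1$ is a small universal constant. The assumption $\bar D\ge C$ lets us take $n$ large. Every kernel below has rank at most $n$, so $D_\eta\le\bar D$.

*First term.* Use the identity kernel on $n$ points and $B=400\epsilon$. By (10), $G_\eta\lesssim n$, so $G_\eta\le\bar G$ for small $c_1$. By (11) and Theorem 2, $T^*\gtrsim\sigma^2\epsilon^{-2}n\log(m/\delta)$.

*Second term.* If $N<2^{16}\bar D$, the first term already dominates up to a constant. Otherwise we use Lemma 9, where again $G_\eta\lesssim n$ by (10). The primes below exist by Bertrand's postulate.

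If $N\le n^2$, take $r=1$, a prime $p\in[n/4,n/2]$, and $M=\min\{N,p^2\}$. Then $p\log(M/p)\gtrsim\bar D\log(N/\bar D)$.

If $N>n^2$, let $r$ be the largest integer in $[1,2^{-18}n]$ with $2r\log(n/r)\le\log N$. By maximality, either $r\gtrsim n\gtrsim\log N$ or $4r\log(n/r)>\log N$. In both cases $r\log(n/r)\gtrsim\log N$. Take a prime $p\in[n/(4r),n/(2r)]$ and $M=p^2$. Then $M^r\le N$ and $r^2p\log(M/p)\gtrsim n\log N$.

*Third term.* In Lemma 8 take $\kappa=\min\{\lfloor n/2\rfloor,\lceil e^{\bar G/\bar D}\rceil\}$ and $q=\lfloor n/\kappa\rfloor-1$. Then $|E|\le n$, $\kappa q\ge n/3$ and $\log\kappa\asymp\bar G/\bar D$. Use the kernel

$$k\big((j,b),(j',b')\big)=\tfrac12\mathbf 1\{(j,b)=(j',b')\}+\frac{jj'}{2\kappa^2}.$$

Its feature map gives $\|u_\omega\pm h\|_k^2\le2(20\epsilon^2\kappa+100\epsilon^2\kappa^2)$, so $B=16\epsilon\kappa$ suffices. By (10), $G_\eta\lesssim n\log\kappa\le2c_1\bar G$, so $G_\eta\le\bar G$ for small $c_1$. Lemma 8 gives $T^*\gtrsim\sigma^2\epsilon^{-2}\bar G$. ∎

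## Appendix C. Explicit Bounds

In this appendix, constants may depend on $d$ and the kernel. Let $\mathcal V$ be a linear space of functions on $E$. Call $E_0\subseteq E$ *$A$-norming* if $\max_E|v|\le A\max_{E_0}|v|$ for all $v\in\mathcal V$.

A space of dimension $n\ge1$ has an $n$-norming set of $n$ points. To see this, choose points that maximize the absolute interpolation determinant. By Cramer's rule, the corresponding Lagrange functions are bounded by one.

**Lemma 10** *Let $\Pi$ be a linear map from the RKHS to $\mathcal V$ with $\max_E|f-\Pi f|\le\zeta\|f\|_k$ for all $f$. Then $\mathcal D(\rho)\le\dim\mathcal V+\zeta^2/\rho$, on $E$ and on every subset of it.*

*If also $E_0$ is $A$-norming and $(1+A)\zeta B\le\epsilon/4$, then one run of $\epsilon$-VAL on $E_0$ with tolerance $\epsilon/(2A)$ yields an $\epsilon$-accurate Pareto set of $E$ with probability at least $1-\delta$.*

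**Proof** The representers of the functionals $f\mapsto\Pi f(x)$ span a space of dimension at most $\dim\mathcal V$, and every $\phi_x$ is within $\zeta$ of that space. Split the trace of $\Sigma_\lambda(\Sigma_\lambda+\rho I)^{-1}$ between the space and its orthogonal complement. Bounding the operator by $I$ on the first and by $\Sigma_\lambda/\rho$ on the second gives the first claim.

By the Hahn–Banach theorem, each $x\in E$ has coefficients with $\sum_{z\in E_0}|c_z|\le A$ and $v(x)=\sum_zc_zv(z)$ for all $v\in\mathcal V$. With probability at least $1-\delta$, the run has errors at most $\epsilon/(4A)$ on $E_0$. The estimate $\sum_zc_z\hat f_i(z)$ of $f_i(x)$ then has error at most $\epsilon/4+(1+A)\zeta B\le\epsilon/2$. As in Theorem 1, the Pareto set of these estimates is $\epsilon$-accurate. ∎

**Proof of Corollary 2(i)** With $w(x)=e^{-\|x\|^2/(2l^2)}$,

$$k(x,x')=w(x)w(x')\sum_{\alpha\in\mathbb N^d}\frac{x^\alpha x'^\alpha}{\alpha!\,l^{2|\alpha|}}.\tag{12}$$

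*Upper bound.* Truncating this feature expansion to $|\alpha|<q$ gives a linear map into $\mathcal V=\{wP:\deg P<q\}$ with $\zeta^2\le(d/l^2)^q/q!$. For some $q\asymp\log R/\log\log R$, we have $\zeta\le R^{-2}$.

We construct a norming set by taking powers, as in Bloom et al. (2012). Let $n_0=(q^2+1)^d$. Choose $E_0\subseteq E$ of size at most $n_0$ that is $n_0$-norming for polynomials of degree at most $q^2$. Applying this property to $P^q$ gives

$$\max_E|P|\le n_0^{1/q}\max_{E_0}|P|\le3^d\max_{E_0}|P|.$$

So $E_0$ is $A$-norming for $\mathcal V$ with $A=3^de^{d/(2l^2)}$, and Lemma 10 applies for large $R$.

The run on $E_0$ uses $\eta=1/(48AR)\ge2\zeta$. Substituting $\rho(\eta)=\eta^2/D_\eta$ in Lemma 10 gives $D_\eta\le q^d+D_\eta/4$, so $D_\eta\le2q^d$. Theorem 1 and $F\le D_\eta\log(4mn_0/\delta)$ give the upper bound.

*Lower bound.* Consider the grid $\{0,1/q,\dots,1\}^d$ with $q\ge2$. Each tensor Lagrange polynomial has degree $q$ in each variable, and the absolute values of its coefficients sum to at most $(2q)^{qd}$. By (12), the indicator of a grid point has norm at most $e^{Cq\log q}$.

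Choose $q\asymp\log R/\log\log R$ with a small enough constant. Then every function $u$ on the grid, or on a subset of it, satisfies $\|u\|_k\le\sqrt R\max|u|$. Let $E$ consist of $2\kappa$ grid points, where $\kappa=\lfloor(q+1)^d/2\rfloor$.

The norm bound implies $\Lambda\ge1/R$. For large $R$, (11) and Theorem 2 give $T^*\gtrsim\sigma^2\epsilon^{-2}q^d\log(m/\delta)$.

Now identify $E$ with $[\kappa]\times\{0,1\}$. The functions of Lemma 8 have norm at most $14\epsilon\kappa\sqrt R\le B$. So also $T^*\gtrsim\sigma^2\epsilon^{-2}q^d\log q$, and $\log q\asymp\log\log R$. ∎

**Proof of Corollary 2(ii)** The spectral density satisfies $S(\omega)\asymp(1+\|\omega\|^2)^{-\nu-d/2}$. Each $f$ in the RKHS can be written as $f(x)=\int e^{\mathrm i\omega\cdot x}u(\omega)S(\omega)\,d\omega$, where $u$ depends linearly on $f$ and $\int|u|^2S=\|f\|_k^2$.

*Upper bound.* Partition $[0,1]^d$ into $q^d$ equal cubes, and let $r=\lfloor\nu\rfloor+1$. On each cube, replace $e^{\mathrm i\omega\cdot x}$ by its Taylor polynomial of degree $r-1$ about the center if $\|\omega\|\le q$, and by zero otherwise. Taking real parts gives a linear map into the piecewise polynomials. By Cauchy–Schwarz and $r>\nu$,

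$$\zeta^2\lesssim\int\min\{1,(\|\omega\|/q)^{2r}\}S(\omega)\,d\omega\lesssim q^{-2\nu}.$$

Put $\alpha=d/(2\nu+d)$. Optimizing $q$ in Lemma 10 gives $\mathcal D(\rho)\lesssim\rho^{-\alpha}$ for $\rho\le1$. For $\rho>1$, the same bound follows from $\mathcal D(\rho)\lesssim1/\rho$. By (3), $\mathcal G(\rho)\lesssim\rho^{-\alpha}$. For $\eta\le1$ it follows that $\rho(\eta)\gtrsim\eta^{2/(1-\alpha)}$ and $D_\eta,G_\eta\lesssim\eta^{-d/\nu}$, on any finite subset of the cube.

Choosing norming points separately within each cube gives an $A$-norming set $E_0\subseteq E$ with $A\lesssim1$ and $|E_0|\lesssim q^d$. Take $q\asymp R^{1/\nu}$ large enough for Lemma 10. For the run on $E_0$, each of $D$, $G$ and $D\log(|E_0|/D)\le|E_0|$ is $O(R^{d/\nu})$. Theorem 1 gives the upper bound.

*Lower bound.* We use the following consequence of Wendland (2005, Theorem 12.3). If a stationary kernel has a positive continuous spectral density $S$, then its matrix on points at mutual distance at least $1/q$ has least eigenvalue at least $c_dq^d\inf_{\|\omega\|\le C_dq}S(\omega)$.

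On the grid $\{0,1/q,\dots,1\}^d$, this gives $\Lambda\gtrsim q^{-2\nu}$. Choose $q\asymp R^{1/\nu}$ small enough that $\Lambda\ge2(200/R)^2$. Then (11) and Theorem 2 give the lower bound. ∎
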